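# Dual Averaging in Network Games: How the Network Determines Convergence, Rate and Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two teams play a game whose costs are spread over a network, and each team runs distributed dual averaging with stepsize $K/\sqrt t$. Talebi, Alemzadeh, Ratliff and Mesbahi bounded the regret of this rule and left the convergence of its actions open. We treat this question for monotone games with Lipschitz gradients, without strict monotonicity. We show that consensus errors create a drift, given by the Green matrices of the networks, which never becomes negligible. This yields a stepsize threshold for convergence in terms of the spectral gap, with the best possible constant. In quadratic games the network enters the exponent of the convergence rate, which we compute. Under second-order smoothness, the network also selects the limiting Nash equilibrium. Finally, poor connectivity can help: we characterize the networks on which unevenly shared costs make play converge for every $K$ in all regular zero-sum games, a property that the centralized method lacks.**

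## I. INTRODUCTION

In distributed convex optimization the role of the communication graph is well understood. Local estimates reach consensus, their average behaves like a centralized iterate, and the spectral gap appears as a factor in the error bound [2], [3]. A poorly connected network slows the method down, but the method still converges.

Talebi et al. [1] asked what connectivity does when two teams with different objectives share the nodes. They introduced *team-based dual averaging* (TDA) and proved an $O(\sqrt T\log T)$ regret bound. They also showed that the limit of the actions, if there is one, is a Nash equilibrium (NE). Convergence results for related two-network dynamics assume strict convexity–concavity [4], [5] or other conditions that force a unique equilibrium [6]. For merely monotone games, which include zero-sum matrix games, the classical guarantees for dual averaging concern time averages [7]–[9], and closely related rules move away from equilibrium [10]. Faster solvers exist for monotone problems over networks [11], [12], but they are different algorithms and do not describe what no-regret teams end up playing.

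In this work we analyze the actions of unmodified TDA with stepsize $K/\sqrt t$. Only the global game is assumed monotone. Let $L$ be the root mean square Lipschitz constant of the local gradients, and let $\tau$ be the relaxation time of the network, defined in §II.

1. *Whether play converges.* If $2\tau K^2L^2<1$, play converges up to a radius proportional to the disagreement among local gradients at equilibrium (Theorem 1). The threshold is sharp on every undirected network with $\lambda_2\ge0$, and the radius cannot be removed for any $K>0$ (Theorem 3).
2. *How fast.* In quadratic games the error decays polynomially, with an exponent that is an explicit function of the networks (Theorem 2). If the local games are monotone, weakening a link never worsens this exponent.
3. *To which equilibrium.* With smooth costs and a smooth mirror map such as the entropic one, play converges exactly for $K^2\le c/\tau$, whatever the disagreement. The limit solves a second, network-dependent problem over the set of NE (Theorem 4).
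4. *When the network creates convergence.* If nodes carry unequal shares of one game, a single inequality characterizes the pairs of networks on which TDA converges in all regular zero-sum games for all $K$ (Theorem 5).

Some ingredients have precedents. A decreasing stepsize pulls dual averaging toward its prox-center [13]. Such a pull damps oscillations in anchored gradient methods [14]–[16] and selects a solution in Tikhonov dynamics [17]. This damping is already present on a single node. Our subject is the term of the same order that the network adds. That consensus errors scale with the stepsize is standard [3], [18], but here their direction matters. The stabilization in item 4 is related to amplitude death in coupled oscillators [19] and to optimistic learning [20].

We fix notation in §II and describe the model in §III. The results are proved in §IV and illustrated in §V, and §VI concludes.

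## II. MATHEMATICAL PRELIMINARIES

Norms are Euclidean, $v^*$ is the conjugate transpose, and $J=\mathbb 1\mathbb 1^\top/n$. For a doubly stochastic $P$ with $\sigma_2(P)=\|P-J\|<1$, the *Green matrix* is
$$\Gamma=\sum_{k\ge0}(P^k-J),\qquad \|\Gamma\|\le \frac1{1-\sigma_2(P)}.$$
If $P$ is symmetric with second largest eigenvalue $\lambda_2$, then $\Gamma$ is the pseudoinverse of the Laplacian $I-P$ and $\|\Gamma\|=1/(1-\lambda_2)$. In that case $(e_j-e_k)^\top\Gamma(e_j-e_k)$ is the effective resistance between $j$ and $k$ for the conductances $P_{ij}$.

Team $\ell\in\{A,B\}$ has such a matrix $P_\ell$, with Green matrix $\Gamma_\ell$. We put
$$\sigma=\max_\ell\sigma_2(P_\ell),\qquad \tau=\max\{1,\|\Gamma_A\|,\|\Gamma_B\|\}.$$

A *stack* $U=(u_1,\dots,u_n)$ lists one vector of $\mathbb R^d=\mathbb R^{d_A}\times\mathbb R^{d_B}$ per node. Its mean is $\bar u$, its centered part is $\tilde U=(u_i-\bar u)_i$, and
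$$\|U\|_n^2:=\tfrac1n\textstyle\sum_i\|u_i\|^2=\|\bar u\|^2+\|\tilde U\|_n^2.$$
The operators $\mathbf P$ and $\boldsymbol\Gamma$ apply $P_\ell$ and $\Gamma_\ell$ to the components of team $\ell$. Constants in $O(\cdot)$ may depend on the instance but not on time.

A map $F$ is *monotone* if $\langle F(x)-F(q),x-q\rangle\ge0$ for all $x,q$. We use the following standard fact [21]. If $F$ is continuous and monotone on a compact convex set $\mathcal X$, then
$$\mathcal X^*:=\{p\in\mathcal X:\langle F(p),q-p\rangle\ge0\ \ \forall q\in\mathcal X\}=\{p\in\mathcal X:\langle F(q),q-p\rangle\ge0\ \ \forall q\in\mathcal X\},\tag{1}$$
and this set is nonempty, compact and convex.

## III. PROBLEM SETUP

### A. Dual Averaging

Let $\mathcal X=\mathcal X_A\times\mathcal X_B$ be convex. It is compact except in Theorem 2 and Corollary 1. The prox-function $\psi(x)=\psi_A(x_A)+\psi_B(x_B)$ is continuous and 1-strongly convex on $\mathcal X$. Define
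$$\psi^*(y)=\max_{x\in\mathcal X}\{\langle y,x\rangle-\psi(x)\}.$$
The maximizer $Q(y)=\nabla\psi^*(y)$ is the *mirror map*. It is 1-Lipschitz and acts separately on the two teams' components [7].

### B. The Model

As in [1], team $\ell$ has a member at every node and minimizes $f_\ell=\frac1n\sum_i f_{\ell,i}$. Each $f_{\ell,i}$ is convex and differentiable in $x_\ell$. Put
$$F_i=(\nabla_Af_{A,i},\nabla_Bf_{B,i}),\qquad F=\tfrac1n\textstyle\sum_iF_i,\qquad \mathbf F=(F_1,\dots,F_n).$$

***Definition* 1:** A network game is *monotone* if $F$ is monotone and each $F_i$ is $L_i$-Lipschitz. We write $L^2=\frac1n\sum_iL_i^2>0$.

All games below are monotone, so their set of NE is the set $\mathcal X^*$ in (1). The local fields $F_i$ need not be monotone. We denote by $p_0$ the minimizer of $\psi$ over $\mathcal X^*$.

### C. Team-based Dual Averaging

Let $x_i(t)$ and $z_i(t)$ collect the actions and the dual variables of the two members at node $i$. From $Z(0)=0$ and arbitrary $x_i(0)\in\mathcal X$, TDA runs
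$$Z(t+1)=\mathbf PZ(t)+G(t),\qquad G(t)=\big(F_i(x_i(t))\big)_i,$$
$$x_i(t)=Q(-\alpha_tz_i(t)),\qquad \alpha_t=K/\sqrt t\quad(t\ge1).$$
In [1] the stepsize index is shifted by one round, which does not affect the arguments. Unequal constants $K_A,K_B$ are covered by taking $K=\max_\ell K_\ell$ and replacing $\psi_\ell$ by $(K/K_\ell)\psi_\ell$.

For the analysis we set
$$y_t=-\alpha_t\bar z(t),\quad x_t=Q(y_t),\quad g_t=\tfrac1n\textstyle\sum_iF_i(x_i(t)),\quad \beta_t=1/\alpha_t,\quad\delta_t=\beta_{t+1}-\beta_t.$$
Then $\bar z(t+1)=\bar z(t)+g_t$ and $\delta_t=\frac{\alpha_t}{2K^2}(1+O(1/t))$.

## IV. MAIN RESULTS

### A. Energy Analysis

A regret analysis only needs a bound on the consensus error. We need its leading term, which is
$$w(x)=\boldsymbol\Gamma\mathbf F(x).$$

***Lemma* 1:** We have $x_i(t)-x_t=O(\alpha_t)$, $x_{t+1}-x_t=O(\alpha_t)$, and
$$g_t=\frac1n\sum_iF_i\Big(Q\big(y_t-\alpha_tw_i(x_t)\big)\Big)+O(\alpha_t^2).\tag{2}$$

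*Proof:* Unrolling the recursion gives
$$\tilde Z(t)=\sum_{k=0}^{t-1}\mathbf P^k\tilde G(t-1-k),\qquad\text{while}\qquad w(x_t)=\sum_{k\ge0}\mathbf P^k\tilde{\mathbf F}(x_t).$$
The stacks $G(t)$ are bounded, and $\mathbf P^k$ has norm at most $\sigma^k$ on centered stacks. Hence $\tilde Z(t)=O(1)$, which proves the first claim. The second follows from $\bar z(t)=O(t)$ and $\alpha_t-\alpha_{t+1}=O(\alpha_t/t)$.

These two claims give $G(t-1-k)-\mathbf F(x_t)=O((k+1)\alpha_t)$ for $k\le t/2$. For $t/2<k<t$ the same bound holds by boundedness. Summing against $\sigma^k$ yields $\tilde Z(t)=w(x_t)+O(\alpha_t)$. Since $Q$ and the $F_i$ are Lipschitz, (2) follows. ∎

For $q\in\mathcal X$ let $h_q(y)=\psi^*(y)-\langle y,q\rangle+\psi(q)$ be the Fenchel coupling [8]. Its gradient is $Q(y)-q$, and $h_q(y)\ge\frac12\|Q(y)-q\|^2$. Define $E_t(q)=\beta_th_q(y_t)$ and
$$\Delta_t(q)=\beta_t\big[h_q(y_t-\alpha_tg_t)-h_q(y_t)\big]=\int_0^1\langle g_t,\,q-Q(y_t-s\alpha_tg_t)\rangle\,ds.\tag{3}$$

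***Lemma* 2:** For every $q\in\mathcal X$,
$$E_{t+1}(q)-E_t(q)\le\Delta_t(q)+\delta_t\big(\psi(q)-\psi(x_{t+1})\big).\tag{4}$$
All limit points of $\hat x_T=\frac1T\sum_{t=1}^Tx_t$ lie in $\mathcal X^*$. For $p\in\mathcal X^*$, both $E_T(p)$ and $\sum_{t=1}^T\langle F(x_t),x_t-p\rangle$ are $O(\sqrt T)$.

*Proof:* By the definition of $\psi^*$,
$$\beta_{t+1}\psi^*(y_{t+1})=-\langle\bar z(t+1),x_{t+1}\rangle-\beta_{t+1}\psi(x_{t+1})\le\beta_t\psi^*(y_t-\alpha_tg_t)-\delta_t\psi(x_{t+1}).$$
Adding $\langle\bar z(t+1),q\rangle+\beta_{t+1}\psi(q)$ to both sides gives (4).

By Lemma 1, $\Delta_t(q)=\langle F(x_t),q-x_t\rangle+O(\alpha_t)$. Summing (4), we obtain
$$E_{T+1}(q)+\sum_{t=1}^T\langle F(x_t),x_t-q\rangle\le O(\sqrt T).$$
For $q\in\mathcal X^*$ all terms on the left are nonnegative, which proves the last claim. For general $q$, monotonicity gives $\langle F(q),\hat x_T-q\rangle\le O(T^{-1/2})$, and (1) applies. ∎

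The next lemma passes from averages to actions.

***Lemma* 3:** Let $b\in\mathbb R^d$, and let $p$ minimize $\psi+2K^2\langle b,\cdot\rangle$ over $\mathcal X^*$. Suppose that for some $\vartheta\in[\frac12,1)$ and $c\ge0$,
$$\frac{2K^2}{\alpha_t}\Delta_t(p)\le\vartheta\|x_t-p\|^2+2K^2\langle b,p-x_t\rangle+\epsilon_t,$$
where $\epsilon_t$ is bounded and $\limsup_T\frac1T\sum_{t\le T}\epsilon_t\le c$. Then for every node $i$,
$$\limsup_t\|x_i(t)-p\|^2\le \frac{c}{1-\vartheta}.$$

*Proof:* The function $\phi(x)=\psi(x)+2K^2\langle b,x\rangle-\frac12\|x-p\|^2$ is convex and continuous. By strong convexity and the choice of $p$, we have $\phi\ge\phi(p)$ on $\mathcal X^*$. Jensen's inequality and Lemma 2 therefore give
$$\liminf_T\tfrac1T\textstyle\sum_{t\le T}\phi(x_t)\ge\phi(p).$$

Let $V_t=h_p(y_t)$. It is bounded by Lemma 2, and $\|x_t-p\|^2\le2V_t$. Also $\psi(x_{t+1})-\psi(x_t)\to0$ by uniform continuity. Thus (4) becomes
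$$\beta_{t+1}V_{t+1}-\beta_tV_t\le\delta_t\big[(2\vartheta-1)V_t+u_t\big],\qquad u_t=\phi(p)-\phi(x_t)+\epsilon_t+o(1).$$
With $\rho=1-\vartheta$, this reads $V_{t+1}\le(1-\rho/t)V_t+u_t/(2t)+O(t^{-2})$. Multiply by $(t+1)^\rho$, use $(t+1)^\rho(1-\rho/t)\le t^\rho$, and sum:
$$T^\rho V_T\le\tfrac12\textstyle\sum_{t<T}t^{\rho-1}u_t+O(1).$$

For $c'>c$, the partial sums of $u_t-c'$ are bounded above. The weights $t^{\rho-1}$ are positive and decreasing, so summation by parts shows that $\sum_{t<T}t^{\rho-1}(u_t-c')$ is bounded above as well. Hence $\limsup V_T\le c'/(2\rho)$. Let $c'\downarrow c$ and apply Lemma 1. ∎

### B. Choice of the Learning Rate

Define
$$\theta=2\tau K^2L^2,\qquad \zeta=\|\tilde{\mathbf F}(p_0)\|_n.$$
The number $\zeta$ measures how much the local gradients disagree at $p_0$.

***Theorem* 1:** If $\theta<1$, then from any initial actions and at every node,
$$\limsup_{t\to\infty}\|x_i(t)-p_0\|\le\frac{\theta}{1-\theta}\cdot\frac\zeta L.$$
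In particular, all actions converge to $p_0$ when $\zeta=0$.

*Proof:* Write $p=p_0$ and $e=g_t-F(p)$. The function $h_p$ is nonincreasing in the direction $-F(p)$, because $\langle F(p),Q(y)-p\rangle\ge0$ for all $y$. Its gradient is 1-Lipschitz, so
$$\Delta_t(p)\le\beta_t[h_p(y_t-\alpha_te)-h_p(y_t)]\le-\langle e,x_t-p\rangle+\tfrac{\alpha_t}2\|e\|^2.$$
By (2) and Cauchy–Schwarz, $\|g_t-F(x_t)\|\le\alpha_tL\|w(x_t)\|_n+O(\alpha_t^2)$. Put $r=\|x_t-p\|$ and $m=\|F(x_t)-F(p)\|$. Monotonicity now gives
$$2\Delta_t(p)/\alpha_t\le m^2+2Lr\|w(x_t)\|_n+O(\alpha_t).\tag{5}$$

Let $\eta=\|\tilde{\mathbf F}(x_t)-\tilde{\mathbf F}(p)\|_n$. Then $\|w(x_t)\|_n\le\tau(\eta+\zeta)$ and $m^2+\eta^2\le L^2r^2$. The latter implies $m^2\le2Lr(Lr-\eta)$. Since $\tau\ge1$,
$$m^2+2\tau Lr\eta\le2\tau L^2r^2.\tag{6}$$
Up to $O(\alpha_t)$, the quantity $2K^2\Delta_t(p)/\alpha_t$ is therefore at most
$$\theta r^2+\frac{\theta\zeta}Lr\le\frac{1+\theta}2r^2+\frac{\theta^2\zeta^2}{2(1-\theta)L^2}.$$
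Apply Lemma 3 with $b=0$ and $\vartheta=(1+\theta)/2$. ∎

On a common network, the choice $K\propto\sqrt{1-\sigma_2(P)}$ made in [1] to balance regret keeps $\theta$ bounded independently of the graph.

To show that the threshold is exact, we solve the unconstrained quadratic case. Let $\mathcal X=\mathbb R^d$, $\psi=\frac12\|\cdot\|^2$, and
$$F_i(x)=M_i(x-p)+c_i,\qquad \bar c=0.$$
Assume that $M=\frac1n\sum_iM_i$ has $M+M^\top\succeq0$ and simple nonzero eigenvalues. Define
$$Nv=\tfrac1n\textstyle\sum_iM_i\,[\boldsymbol\Gamma(M_1v,\dots,M_nv)]_i,$$
$$\chi=\max\big\{|\lambda|^2+2\operatorname{Re}v^*Nv:\ Mv=\lambda v,\ \|v\|=1,\ \operatorname{Re}\lambda=0\big\}.$$
Here $\max\emptyset=-\infty$, and we write $\chi_+=\max\{\chi,0\}$.

Let $\mathbf T(\alpha)=\mathbf P-\alpha\operatorname{diag}(M_1,\dots,M_n)$. We call the instance *nondegenerate* if all $M_i$ and all $\mathbf T(\alpha_t)$ are invertible. When the $M_i$ are invertible, $\det\mathbf T$ is a nonzero polynomial. Nondegeneracy then excludes only countably many values of $K$, or, for fixed $K$, countably many rescalings of the costs.

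***Theorem* 2:** In this quadratic game,
$$\max_i\|x_i(t)-p\|=O\big(t^{-(1-K^2\chi_+)/2}\big).$$
If $\chi>0$ and the instance is nondegenerate, this order is exact for all initial actions outside a proper affine subspace. Hence a nondegenerate instance converges from every start if and only if $K^2\chi<1$.

*Proof:* We use a Levinson-type asymptotic diagonalization (cf. [23]).

*Step 1: the spectrum of $\mathbf T(\alpha)$.* The matrix $\mathbf T(0)$ is the identity on constant stacks and has norm at most $\sigma$ on centered stacks. The two corresponding spectral subspaces depend analytically on $\alpha$ near $0$ [22, Ch. II].

The first subspace is a graph $\tilde Z=Y(\alpha)\bar z$ with $Y(0)=0$. At first order its invariance reads $(I-\mathbf P)Y'(0)v=-(M_iv-Mv)_i$, so $Y'(0)v=-\boldsymbol\Gamma(M_iv)_i$. On this subspace $\mathbf T(\alpha)$ therefore acts on $\bar z$ as
$$I-\alpha\big(M-\alpha N+O(\alpha^2)\big).$$
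Since $M$ has simple eigenvalues, the matrix in parentheses can be diagonalized analytically. We obtain an analytic invertible $S(\alpha)$ with
$$S^{-1}\mathbf TS=D(\alpha)=\operatorname{diag}\big(\mu_1(\alpha),\dots,\mu_d(\alpha),C(\alpha)\big),\qquad\|C(0)\|\le\sigma.$$
The first $d$ entries of $S(0)^{-1}U$ are the coordinates of $\bar u$ in a basis of unit eigenvectors of $M$.

Let $(\lambda,v)$ be the eigenpair belonging to $\mu_k$. If $\operatorname{Re}\lambda>0$, then $|\mu_k(\alpha)|<1$ for small $\alpha>0$. If $\operatorname{Re}\lambda=0$, then $v^*(M+M^\top)v=0$, so $M^\top v=-Mv$ and $v^*$ is a left eigenvector. In that case $\mu_k=1-\alpha\lambda+\alpha^2v^*Nv+O(\alpha^3)$, and
$$|\mu_k(\alpha)|^2=1+\alpha^2\big(|\lambda|^2+2\operatorname{Re}v^*Nv\big)+O(\alpha^3).$$
With $\rho=K^2\chi_+/2$, it follows that $\|D(\alpha_t)\|\le1+\rho/t+O(t^{-3/2})$.

*Step 2: the upper bound.* Let $\mathbf p=(p,\dots,p)$, $\mathbf c=(c_i)_i$ and $W(t)=Z(t)+\beta_t\mathbf p$. Then $x_i(t)-p=-\alpha_tW_i(t)$ and
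$$W(t+1)=\mathbf T(\alpha_t)W(t)+\mathbf c+\delta_t\mathbf p.$$
Consider $W^\circ(\alpha)=(I-\mathbf T(\alpha))^{-1}\big(\mathbf c+\frac{\alpha}{2K^2}\mathbf p\big)$. Each $1-\mu_k$ has a simple zero at $0$, and the first $d$ entries of $S(0)^{-1}\mathbf c$ vanish. So $W^\circ$ extends analytically to $\alpha=0$.

For large $t$ set $\xi_t=S(\alpha_t)^{-1}(W(t)-W^\circ(\alpha_t))$. As $\alpha_{t+1}-\alpha_t=O(t^{-3/2})$,
$$\xi_{t+1}=D(\alpha_t)\xi_t+O\big(t^{-3/2}(\|\xi_t\|+1)\big).\tag{7}$$
Hence $\|\xi_t\|\le C_0(t/t_1)^\rho(\|\xi_{t_1}\|+1)$ for $t\ge t_1$, with $C_0$ independent of the large time $t_1$. This proves the upper bound.

*Step 3: the lower bound.* Suppose $\chi>0$ is attained by the index $k$, with eigenvector $v$. The product $\pi_t=\prod_{s=t_1}^{t-1}\mu_k(\alpha_s)$ satisfies $|\pi_t|\asymp(t/t_1)^\rho$, uniformly in large $t_1$. By (7), the increments of $\xi_{t,k}/\pi_t$ are $O(t^{-3/2}(\|\xi_{t_1}\|+1))$. Thus $\xi_{t,k}/\pi_t$ has a limit $\mathcal L$, which is an affine function of $Z(t_1)$. Whenever $\mathcal L\ne0$, we have $\|W(t)\|_n\asymp t^\rho$.

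The difference of two runs obeys (7) without the term $+1$. The linear part of $\mathcal L$ is therefore
$$Z(t_1)\mapsto v^*\bar z(t_1)+O\big(t_1^{-1/2}\|Z(t_1)\|_n\big),\tag{8}$$
which is nonzero for large $t_1$. By nondegeneracy, $Z(t_1)$ is a bijective affine function of the initial actions. So $\mathcal L\neq0$ outside a proper affine subspace of initial actions. ∎

***Corollary* 1:** In the setting of Theorem 2:

(a) $\chi\le2\tau L^2$. Hence $\theta<1$ implies convergence for all $c_i$.

(b) Suppose each $F_i$ is monotone and both networks are symmetric. Then $\chi$ is at most its value for the same global game on one node. Moving weight from a link to the self-loops at its ends, while keeping $\sigma<1$, cannot increase $\chi$.

*Proof:* (a) With $\eta=\|(M_iv-Mv)_i\|_n$ we have $|v^*Nv|\le\tau L\eta$. Use (6) with $r=1$ and $m=|\lambda|$.

(b) If $\operatorname{Re}\lambda=0$, the nonnegative numbers $v^*(M_i+M_i^\top)v$ sum to zero. So $M_i^\top v=-M_iv$ for every $i$, and $v^*Nv=-\frac1nU^*\boldsymbol\Gamma U\le0$ with $U=(M_iv)_i$. Weakening a link decreases the Laplacian in the semidefinite order, and thus increases $\boldsymbol\Gamma$. ∎

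For the counterexamples we use scalar actions and the costs
$$f_{A,i}=a_ix_Ax_B,\qquad f_{B,i}=b_ix_Ax_B,\qquad \bar a=-\bar b=\omega\ne0.\tag{9}$$
The global game is zero-sum. Here $N=\frac1n\operatorname{diag}(a^\top\Gamma_Bb,\ b^\top\Gamma_Aa)$ and $v=(1,\pm\sqrt{-1})/\sqrt2$. Therefore
$$\chi=\omega^2+\tfrac1n\big(a^\top\Gamma_Bb+b^\top\Gamma_Aa\big).\tag{10}$$

***Lemma* 4:** Consider (9) on $[-1,1]^2$, with any prox-function such that $Q(y)=y$ near $0$. If the instance is nondegenerate and $K^2\chi\ge1$, then the actions fail to converge for a nonempty open set of initial actions.

*Proof:* Let $\mathcal C$ be the open cone $\{Z:\|\tilde Z\|_n<\|\bar z\|\}$. Since $\|Q(y)\|\le\|y\|$, there is a constant $C_1$ with $\|G(t)\|_n\le C_1\alpha_t\|\bar z(t)\|$ whenever $Z(t)\in\mathcal C$. For $t$ beyond some $t_0$, this gives
$$\|\tilde Z(t+1)\|_n\le(\sigma+C_1\alpha_t)\|\bar z(t)\|<(1-C_1\alpha_t)\|\bar z(t)\|\le\|\bar z(t+1)\|.$$
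So $\mathcal C$ is invariant from time $t_0$ on. For small initial actions, the run agrees with the unconstrained one up to $t_0$. By nondegeneracy, an open set of such initial actions has $Z(t_0)\in\mathcal C$.

Suppose one of these runs converges. By Lemmas 1 and 2 its limit is the unique NE, namely $0$. Each coordinate of $Q$ is nondecreasing and is the identity near $0$, so the run follows the unconstrained linear recursion from every large time $t_1$ on. In $\mathcal C$ we have $|v^*\bar z|=\|\bar z\|/\sqrt2\ge\|Z\|_n/2>0$. Since $\mathcal L$ is linear here, (8) gives $\mathcal L\neq0$. Then $\max_i\|x_i(t)\|\asymp t^{(K^2\chi-1)/2}$, which does not tend to $0$, a contradiction. ∎

***Theorem* 3:** Let $n\ge2$, let $P_A=P_B=P$ be symmetric with $\lambda_2\ge0$, so that $\tau=1/(1-\lambda_2)$, and let $\psi=\frac12\|\cdot\|^2$.

(a) If $2\tau K^2L_0^2>1$, there is a bilinear zero-sum game on $[-1,1]^2$ with $L\le L_0$ and $\zeta=0$ in which TDA fails to converge from an open set of initial actions. With the same $K$, the same global game converges on a single node.

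(b) Suppose $\lambda_2$ has an eigenvector $u\in\{\pm1\}^n$, as it does for two nodes or for $P=J$ with $n$ even. Then there are a zero-sum game and initial actions such that, for every $K>0$,
$$\liminf_t\operatorname{dist}(x_i(t),\mathcal X^*)\ge\min\Big\{1,\frac{\theta\zeta}{3L}\Big\}>0.$$

*Proof:* (a) Let $u$ be an eigenvector for $\lambda_2$ with $\|u\|^2=n$. In (9) take $a=\omega\mathbb 1+\eta u$ and $b=-\omega\mathbb 1+\eta u$ with $\omega,\eta>0$. Then $\zeta=0$, $L\le\omega+\eta$ and $\chi=\omega^2+2\tau\eta^2$.

Choose $\eta<L_0$ with $2\tau K^2\eta^2>1$. Then choose $\omega<L_0-\eta$ with $2K^2\omega^2<1$ and all $a_i,b_i\ne0$. An arbitrarily small rescaling makes the instance nondegenerate, and Lemma 4 applies. On one node, Theorem 1 gives convergence.

(b) The actions are $x_A=(a,c_A)$ and $x_B=(b,c_B)$, with $a,b$ in the unit disc of $\mathbb R^2$ and $c_\ell\in[-1,1]$. Let $\Omega$ be the rotation by a right angle. Let $\varphi(b,c)$ be $\operatorname{sign}(c)$ times the projection of $b$ onto the disc of radius $|c|$. This map is 1-Lipschitz in each argument. Set
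$$f_{A,i}=\langle a,\Omega b+u_i\varphi(b,c_B)\rangle+u_ic_A,\qquad f_{B,i}=\langle b,\Omega a+u_i\varphi(a,c_A)\rangle+u_ic_B.$$
Each cost is linear in its team's action, and $f_A=\langle a,\Omega b\rangle=-f_B$. The NE are the points with $a=b=0$. We have $\zeta=\sqrt2$ and may take $L=3$.

Start all nodes at one point with $a=b\ne0$ and $c_A=c_B=0$. The dual variable of $c_\ell$ at node $i$ is $\tau(1-\lambda_2^t)u_i$. Hence, for $t\ge1$,
$$c_{\ell,i}(t)=-u_i\varepsilon_t,\qquad\varepsilon_t=\min\{1,\tau\alpha_t(1-\lambda_2^t)\}.$$
Since $\varphi$ is odd in $c$, the map $u_i\varphi(\cdot,c_{\ell,i}(t))$ is the same at all nodes. By induction, the dual variables of $a$ and $b$ at all nodes equal one vector $z(t)$, with $z(1)=\Omega a(0)\ne0$.

The common action $a(t)$ points along $-z(t)$ and has length $\min\{1,\alpha_t\|z(t)\|\}$. In the update $z(t+1)=z(t)+\Omega a(t)-\varphi(a(t),\varepsilon_t)$, the second term is orthogonal to $z(t)$ and the third pushes outward. Thus
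$$\|z(t+1)\|\ge\|z(t)\|+\min\{\alpha_t\|z(t)\|,\varepsilon_t\}.$$
As $\sum\alpha_t=\infty$, we get $\|z(t)\|\to\infty$, so the minimum is eventually $\varepsilon_t\sim\tau\alpha_t$. Summing gives $\liminf\alpha_t\|z(t)\|\ge2\tau K^2$. The distance to $\mathcal X^*$ is $\sqrt2\|a(t)\|$, and $2\sqrt2\,\tau K^2=\theta\zeta/(3L)$. ∎

### C. The Point of Convergence

The game in Theorem 3(b) has gradients with kinks. With more smoothness, disagreement among the nodes shifts the limit instead of preventing convergence.

***Definition* 2:** An instance is *regular* if each $F_i$ is $C^1$ on a neighborhood of $\mathcal X$, and $Q$ is $C^1$ with $DQ(y)=H(Q(y))$ for a continuous matrix function $H$ on $\mathcal X$.

For example, the entropy on a simplex has $H(x)=\operatorname{diag}(x)-xx^\top$. In general the range of $Q$ contains the relative interior of $\mathcal X$. By continuity, $H$ is therefore symmetric and block diagonal, with $0\preceq H\preceq I$, on all of $\mathcal X$. Uniform continuity of $H$ gives
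$$Q(y+v)=Q(y)+H(Q(y))v+o(\|v\|)\quad\text{uniformly in }y.\tag{11}$$

***Lemma* 5:** In a regular instance, if $x$ minimizes $\langle\nu,\cdot\rangle$ over $\mathcal X$, then $H(x)\nu=0$.

*Proof:* Choose $y^k$ with $Q(y^k)\to x$. Expand $\langle\nu,Q(y^k-s\nu)-x\rangle\ge0$ by (11). Letting $k\to\infty$ and then $s\downarrow0$ gives $\langle\nu,H(x)\nu\rangle\le0$. Since $H(x)\succeq0$, the claim follows. ∎

Define the *network drift*
$$\Phi(x)=-\frac1n\sum_iDF_i(x)\,H(x)\,w_i(x).$$
We call $p\in\mathcal X^*$ *selected* if
$$p=\operatorname*{argmin}_{q\in\mathcal X^*}\big\{\psi(q)+2K^2\langle\Phi(p),q\rangle\big\}.\tag{12}$$
The right side is continuous in $p$, so a selected equilibrium exists by Brouwer's theorem. For such a $p$, put
$$\mathcal N_p=\{x\in\mathcal X:\langle F(x),x-p\rangle=0\},$$
$$R_p(x)=\langle F(x),H(x)F(x)\rangle-2\langle\Phi(x)-\Phi(p),x-p\rangle.$$

***Theorem* 4:** Consider a regular instance.

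(a) If $p$ is selected and $K^2R_p(x)\le\vartheta\|x-p\|^2$ on $\mathcal N_p$ for some $\vartheta<1$, then $x_i(t)\to p$ at every node, from any initial actions.

(b) If $\Phi$ is $\Lambda$-Lipschitz and $K^2(L^2+2\Lambda)<1$, then (12) has exactly one solution and all actions converge to it.

(c) If $H$ and all $DF_i$ are Lipschitz, then (b) applies whenever $K^2\le c/\tau$. Here $c>0$ depends on the costs and on $\psi$, but not on the networks.

*Proof:* (a) We may assume $\vartheta\ge\frac12$. By (2) and (11), $g_t=F(x_t)+\alpha_t\Phi(x_t)+o(\alpha_t)$. Insert this in (3), use (11) again, and drop the term $-\langle F(x_t),x_t-p\rangle\le0$. This gives
$$\frac{2K^2}{\alpha_t}\Delta_t(p)\le K^2R_p(x_t)+2K^2\langle\Phi(p),p-x_t\rangle+o(1).\tag{13}$$

Let $\mathcal D$ be any continuous function with $\mathcal D\le0$ on $\mathcal N_p$. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathcal D(x)\le\varepsilon+C_\varepsilon\langle F(x),x-p\rangle$ on $\mathcal X$. Lemma 2 then yields
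$$\limsup_T\tfrac1T\textstyle\sum_{t\le T}\mathcal D(x_t)\le0.\tag{14}$$
Take $\mathcal D=K^2R_p-\vartheta\|\cdot-p\|^2$ and apply Lemma 3 with $b=\Phi(p)$ and $c=0$.

(b) Let $p$ be selected and $x\in\mathcal N_p$. Then $0\le\langle F(p),x-p\rangle\le\langle F(x),x-p\rangle=0$. So $x$ minimizes $\langle F(p),\cdot\rangle$, and $H(x)F(p)=0$ by Lemma 5. It follows that $\langle F(x),H(x)F(x)\rangle\le\|F(x)-F(p)\|^2$, and hence
$$R_p(x)\le(L^2+2\Lambda)\|x-p\|^2.$$
By (a), every selected equilibrium is the limit of the run, so there is only one.

(c) The supremum and the Lipschitz constant of $w$ are at most $\tau$ times those of $\mathbf F$. So $\Lambda\le C\tau$ with $C$ independent of the networks. Since $\tau\ge1$, any $c<1/(L^2+2C)$ works. ∎

Part (c) covers entropic TDA in every zero-sum matrix game, however the two payoff matrices are divided among the nodes.

*Remark 1:* The drift has no such effect in convex optimization. Suppose a regular instance has $f_{A,i}=f_{B,i}=f_i$ with each $f_i$ jointly convex. Then $\mathcal N_p=\mathcal X^*$, and each $f_i$ is affine on $\mathcal X^*$. For $x,q\in\mathcal X^*$, convexity makes $\nabla^2f_i(x)(q-x)$ orthogonal to $\mathcal X-\mathcal X$, so $\langle\Phi(x),q-x\rangle=0$ by Lemma 5. Hence $p_0$ is selected and $R_{p_0}=0$ on $\mathcal X^*$. Play converges to $p_0$ for every $K$ and every network.

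*Remark 2:* Teams can cancel the drift by gradient tracking [24]. Replace $G(t)$ in the update of $Z$ by $U(t)$, where $U(0)=G(0)$ and $U(t+1)=\mathbf PU(t)+G(t+1)-G(t)$. The mean of $U(t)$ is $g_t$, and $\tilde U,\tilde Z$ are bounded, so the first two claims of Lemma 1 persist. They give $G(t+1)-G(t)=O(\alpha_t)$, hence $\tilde U(t),\tilde Z(t)=O(\alpha_t)$. Thus (2) and (5) hold with $w=0$. By Lemma 3, this variant converges to $p_0$ in every monotone game whenever $KL<1$, on all networks and without regularity.

### D. Networks That Create Convergence

Suppose that node $i$ carries a share $s_i>0$ of one game, so that $f_{\ell,i}=s_if_\ell$ with $\frac1n\sum_is_i=1$. Define
$$\kappa_\ell=\tfrac1n\,s^\top\Gamma_\ell\,s.$$
This number is zero for a single node or for equal shares. It is large when the shares are unequal across a bottleneck.

***Theorem* 5:** Fix the shares and the two networks.

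(a) If $\kappa_A,\kappa_B\ge\frac12$, then TDA converges to $p_0$ in every regular monotone instance, for every $K>0$ and from every start.

(b) TDA converges in every regular zero-sum instance, for every $K>0$ and from every start, if and only if $\kappa_A+\kappa_B\ge1$.

*Proof:* Write $F=(F^A,F^B)$, $H=\operatorname{diag}(H^A,H^B)$ and $m_\ell=\langle F^\ell,H^\ell F^\ell\rangle\ge0$. The drift is
$$\Phi=-DF\cdot H\cdot(\kappa_AF^A,\kappa_BF^B).$$
Let $p=p_0$. Lemma 5 gives $H(p)F(p)=0$, so $\Phi(p)=0$ and $p$ is selected.

Every $x\in\mathcal N_p$ minimizes the nonnegative function $\langle F(\cdot),\cdot-p\rangle$ over $\mathcal X$. Applying Lemma 5 to its gradient at $x$ gives
$$H(x)DF(x)^\top(x-p)=-H(x)F(x).$$
Hence $\langle\Phi(x),x-p\rangle=\kappa_Am_A+\kappa_Bm_B$ on $\mathcal N_p$. On this set, therefore,
$$\begin{aligned}R_p&=(1-2\kappa_A)m_A+(1-2\kappa_B)m_B\\&=(1-\kappa_A-\kappa_B)(m_A+m_B)+(\kappa_B-\kappa_A)(m_A-m_B).\end{aligned}\tag{15}$$
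Part (a) follows from the first line and Theorem 4(a).

*Sufficiency in (b).* We show that $m_A-m_B$ averages to zero along the run. First,
$$y_{t+1}-y_t=-\alpha_t\Big[F(x_t)-\frac{\bar z(t)}{2t}\Big]+o(\alpha_t).$$
The point $x_t$ minimizes $\langle\bar z(t)/t,\cdot\rangle+(\beta_t/t)\psi$, and $\beta_t/t\to0$. So Lemma 5 applies to every limit point of the bounded sequence $(x_t,\bar z(t)/t)$, and $H(x_t)\bar z(t)/t\to0$. By (11),
$$x_{t+1}-x_t=-\alpha_tH(x_t)F(x_t)+o(\alpha_t).$$
In a zero-sum game $\nabla f_A=(F^A,-F^B)$, so
$$(m_A-m_B)(x_t)=\beta_t\big(f_A(x_t)-f_A(x_{t+1})\big)+o(1).$$
By summation by parts, the sum over $t\le T$ is $O(\beta_T)+o(T)=o(T)$.

Now apply (14) to $\mathcal D=R_p-(\kappa_B-\kappa_A)(m_A-m_B)$, which is nonpositive on $\mathcal N_p$ by (15). We obtain $\limsup\frac1T\sum_{t\le T}R_p(x_t)\le0$. Then (13) and Lemma 3 give convergence to $p_0$.

*Necessity in (b).* Let $\kappa_A+\kappa_B<1$ and fix any $K$. On $[-1,1]$ define $\psi_\ell$ by
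$$\psi_\ell'(0)=0,\qquad 1/\psi_\ell''(x)=\min\{1,2(1-|x|)\}.$$
This prox-function is continuous up to the endpoints, has $H^\ell=1/\psi_\ell''$, and has $Q(y)=y$ near $0$. Take (9) with $a=-b=\omega s$, which gives a regular instance. By (10), $\chi=\omega^2(1-\kappa_A-\kappa_B)$. Lemma 4 applies for all large $\omega$ outside a countable set. ∎

A limiting case explains the mechanism. With two nodes, $P_\ell=J$ and $s=(2,0)$, the first node computes
$$z_1(t+1)=\textstyle\sum_{r\le t}F(x_1(r))+F(x_1(t)).$$
This is the optimistic rule (cf. [20]), which counts the newest gradient twice. On a general network, a heavily loaded node overweights its recent gradients in a similar way until gossip has spread them.

## V. EXAMPLE

All numbers in this section are evaluated from the formulas above.

*Convergence.* Take $n=50$ and the unconstrained game (9) with $a_i=1+0.1\cos(2\pi i/50)$. We divide the same global cost $f_B=-x_Ax_B$ among the nodes in two ways. Both teams use either the complete graph with $P=J$, or the cycle with weight $\frac12$ on self-loops and $\frac14$ on links. Then $\frac1na^\top\Gamma a$ equals $0.005$ on the complete graph and $0.005/\sin^2(\pi/50)\approx1.268$ on the cycle. Formula (10) and Theorem 2 give the following ranges of convergence.

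| Local costs of team $B$ | Complete graph | Cycle |
|---|---|---|
| $b_i=a_i-2$ | $\chi=1.01$; $K<0.995$ | $\chi\approx3.54$; $K<0.53$ |
| $b_i=-a_i$ | $\chi=0.99$; $K<1.005$ | $\chi\approx-1.54$; every $K$ |

On a single node the range is $K<1$. A 10% variation in the local costs thus makes the cycle either much less stable than the complete graph or stable for every $K$.

*Selection.* Let $\mathcal X=[-1,1]^2$ with the entropic mirror map $Q=\tanh$, and let $P_B$ be symmetric. For two nodes $j\ne k$, put $u=\sqrt n(e_j-e_k)$ and
$$f_{A,i}=u_ix_Ax_B,\qquad f_{B,i}=\tfrac12x_B^2+u_ix_B+x_A.$$
Then $F=(0,x_B)$ and $\mathcal X^*=\mathcal N_p=[-1,1]\times\{0\}$. On this set $\Phi=(-r_{jk},0)$ and $R_p=0$, where $r_{jk}$ is the effective resistance between $j$ and $k$ in the network of team $B$. By Theorem 4(a), for every $K$,
$$x_i(t)\to\big(\tanh(2K^2r_{jk}),\,0\big).$$
The limiting action of team $A$ is set by a resistance in its opponent's network, and so is the limiting cost of team $B$.

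## VI. CONCLUSION

At the stepsize $K/\sqrt t$, the consensus errors of TDA have the same order as the damping that the method supplies. In monotone games they can therefore prevent convergence, create it, change its exponent, or move its limit. The spectral gap gives the sharp worst-case threshold, while an individual game is governed by the Green matrices together with the placement of the costs.

Several questions remain. Our exact rates cover quadratic games only, the constant in Theorem 4(c) is not optimized, and the case $\theta=1$ of Theorem 1 is undecided. Noisy observations and time-varying graphs are natural next settings in which to compute the drift.

## REFERENCES

[1] S. Talebi, S. Alemzadeh, L. J. Ratliff, and M. Mesbahi, "Distributed learning in network games: a dual averaging approach," *IEEE Conf. on Decision and Control*, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, 2009.

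[3] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[4] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, vol. 49, 2013.

[5] S. Huang, J. Lei, Y. Hong, U. V. Shanbhag, and J. Chen, "No-regret distributed learning in subnetwork zero-sum games," arXiv:2108.02144.

[6] Y. Zhao, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over adaptive competing networks," arXiv:2504.19635.

[7] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, 2009.

[8] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, 2019.

[9] S. Hadikhanloo, R. Laraki, P. Mertikopoulos, and S. Sorin, "Learning in nonatomic games, Part I: Finite action spaces and population games," arXiv:2107.01595.

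[10] J. P. Bailey and G. Piliouras, "Multiplicative weights update in zero-sum games," *ACM Conf. on Economics and Computation*, 2018.

[11] A. Rogozin et al., "Decentralized distributed optimization for saddle point problems," arXiv:2102.07758.

[12] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953.

[13] H. Fang, N. J. A. Harvey, V. S. Portella, and M. P. Friedlander, "Online mirror descent and dual averaging: Keeping pace in the dynamic case," *JMLR*, vol. 23, 2022.

[14] E. K. Ryu, K. Yuan, and W. Yin, "ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems," arXiv:1905.10899.

[15] A. Surina et al., "An improved last-iterate convergence rate for anchored gradient descent ascent," arXiv:2604.03782.

[16] Y. Cai and W. Zheng, "Last-iterate convergence of anchored gradient descent," arXiv:2604.12235.

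[17] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differential Equations*, vol. 245, 2008.

[18] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optimization*, vol. 26, 2016.

[19] R. E. Mirollo and S. H. Strogatz, "Amplitude death in an array of limit-cycle oscillators," *J. Statistical Physics*, vol. 60, 1990.

[20] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

[21] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[22] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[23] Z. Benzaid and D. A. Lutz, "Asymptotic representation of solutions of perturbed systems of linear difference equations," *Studies in Applied Mathematics*, vol. 77, 1987.

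[24] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optimization*, vol. 27, 2017.
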